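# Sharp Worst-Case Depth Bounds for Neural Operators on Nonlinear Heterogeneous Materials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implicit Fourier neural operators (IFNOs) imitate a fixed-point solver, on the premise that nonlinear material responses require deep networks. Universal approximation theory does not support this premise, since one nonlocal layer suffices on compact input sets. We prove that depth is necessary once accuracy is required for all microstructures. We consider the planar periodic cell problem with strongly convex energies of contrast $\kappa$. The networks have $L$ nonlocal layers, arbitrary finite width, Lipschitz pointwise maps and arbitrary bounded Fourier symbols.

Take two isotropic phases, one with a yield point at a strain where their stresses differ, and load them at that strain. Then the depth needed for uniform accuracy $\varepsilon$ is $\Theta(\log(1/\varepsilon))$. Over all materials of contrast $\kappa$, with the number of field components unrestricted, the optimal error factor per layer is exactly $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and a ReLU IFNO using all Fourier modes attains it. For scalar two-phase materials, the worst-case factor lies between $\rho/(1+2\rho)$ and $\rho$. The logarithmic lower bound also holds on average over an explicit distribution of $n\times n$ images, for large $n$. This version concerns networks whose kernels decay quadratically and whose gain is at most a small power of $n$.

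## 1. Introduction

The response of a heterogeneous material depends on how its phases are arranged at every length scale. Neural operators such as the Fourier neural operator (FNO) [2] aim to learn this dependence with one set of weights for all resolutions. You, Zhang, Ross, Lee and Yu [1] proposed the IFNO, in which a single residual layer is repeated like the step of a fixed-point solver. They argued that complex material responses call for deep networks, and their experiments show errors that decrease with depth.

It has been unclear whether this reflects a limitation of shallow architectures or only of their training. The approximation theorem in [1] concerns a fixed grid, lets the width grow with the number of grid points, and shows only that depth suffices. On a compact set of inputs, a single averaging layer between wide pointwise networks is already universal [3]. Moreover, a Fourier layer connects all points at once, so a lower bound cannot rest on a limited receptive field.

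In this work we show that, for nonlinear materials, no amount of width replaces depth. Our contributions are as follows. All concern the planar periodic problem with strongly convex energies.

1. For two fixed isotropic phases, one with a yield point at which their stresses differ, every neural operator of depth $L$ has worst-case displacement error at least $cr^L$ at that load. The constants $c,r>0$ depend only on the two laws and the yield strain.
2. In the worst case over materials of contrast $\kappa$, with the number of components unrestricted, the optimal factor per layer is $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. An IFNO attains it, so neither untying the weights nor learning the symbols improves the rate. For scalar two-phase materials, the factor is at least $\rho/(1+2\rho)$.
3. The first bound also holds for the mean error over an explicit distribution of pixel images. Here the network may depend on the distribution and the resolution, subject to bounds on its gain and kernel decay.

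The mechanism is a laminate in which the direction of layering at each scale encodes a symbol of the next coarser scale. One nonlocal layer can read only one more level of this code. A nonlinear law lets every level influence the displacement, losing only a constant factor per level.

Section 2 states the problem and reviews earlier work. Section 3 gives the main theorems, the upper bound and a general lower-bound principle. Section 4 constructs the materials, Section 5 treats pixel images, and Section 6 concludes. The appendix proves a combinatorial lemma.

## 2. Background and Related Work

### 2.1. Problem statement

Let $\mathbb T=\mathbb R^2/\mathbb Z^2$, and write $\|\cdot\|$ for $L^2$ norms. A *material* is a finite list of energies $W_1,\dots,W_P$ on $\mathbb R^{m\times2}$, called its phases. Fix $\kappa>1$ and put
$$\mu=\sqrt\kappa,\qquad \rho=\frac{\mu-1}{\mu+1}.$$

**Assumption 1.** Each $W_i$ is $1$-strongly convex, $\nabla W_i$ is $\kappa$-Lipschitz, and $\nabla W_i(0)=0$.

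A *microstructure* is a measurable map $a:\mathbb T\to\{1,\dots,P\}$. Under a mean strain $\bar p$, the displacement is $\bar p x+w_a(x)$, where $w_a\in H^1(\mathbb T;\mathbb R^m)$ is the unique mean-zero solution of
$$\operatorname{div}\sigma=0,\qquad \sigma=\nabla W_{a(x)}(p),\qquad p=\bar p+\nabla w_a. \tag{2.1}$$
For $m=1$ this describes antiplane shear or nonlinear Darcy flow. Larger $m$ describes coupled fields.

### 2.2. Neural operator architectures

A *neural operator of depth $L$* is a map $a\mapsto h_L$ given by $h_0(x)=\Phi_0(x,a(x))$ and
$$h_{l+1}(x)=\Phi_{l+1}\Big(x,a(x),h_l(x),(K_lh_l)(x),\int_{\mathbb T}\Psi_l\big(x,x',a(x),a(x'),h_l(x),h_l(x')\big)\,dx'\Big). \tag{2.2}$$
The features have any finite dimensions. Each $K_l$ is a Fourier multiplier with a bounded matrix-valued symbol on $\mathbb Z^2$, with no smoothness or truncation assumed. The maps $\Phi_l,\Psi_l$ are measurable, uniformly Lipschitz in the feature arguments, and square integrable when those arguments vanish.

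This class contains FNOs, as well as graph kernel networks and nonlocal kernel networks with bounded kernels (see [1, Section 2.2]). Lifting layers, projection layers and pointwise networks of any depth are absorbed in the $\Phi_l$ and are not counted. An IFNO has an affine lifting, a shallow projection, and $L$ copies of one layer
$$h\mapsto h+\Delta t\,\operatorname{ReLU}(Ah+Kh+c). \tag{2.3}$$

For a given material and load, the best error at depth $L\ge1$ is
$$e_L=\inf_{\text{depth }L}\ \sup_a\ \|h_L-w_a\|.$$
The network may depend on the material and the load, and its size is unrestricted.

### 2.3. Earlier work

The closest result is due to Nguyen and Schneider [4]. For linear elasticity, they unroll an FFT solver into an FNO that is accurate for all microstructures of given contrast. They also observe that this requires untruncated symbols. Other upper bounds based on iteration appear in [5] and are surveyed in [6].

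The lower bounds in [7–9] concern network size. They show that certain targets require very large networks, either at small depth [7, 8] or at any depth [9]. We know of no published depth lower bound for (2.1) that allows arbitrary width and symbols.

Our upper bound uses the polarization scheme of Eyre and Milton [10], whose convergence for nonlinear laws is known [11, 12]. Bounds of order $\sqrt\kappa\log(1/\varepsilon)$ are classical in black-box optimization [13]. They do not apply to (2.2), which knows the material laws and is free to choose its linear operators.

Several ingredients of our lower bounds have precedents. Hierarchical laminates are standard [14]. Hard instances that reveal one level per step appear in optimization [13] and in the rank hierarchy of Hoover and Keisler [15]. Passing from multipliers to martingales through separated frequencies goes back to Bourgain [16], and our profiles are a form of multiscale convergence [17].

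## 3. The Depth of Neural Operators

### 3.1. Main results

**Theorem 1 (Upper bound).** *Let Assumption 1 hold. For every $L\ge1$ and $M>0$ there is a ReLU IFNO of depth $L$, with inputs $(a,\bar p)$ and untruncated bounded symbols, whose output $\hat w$ has mean zero and satisfies*
$$\|\nabla(\hat w-w_a)\|\le 3\sqrt\kappa\,M\rho^L\qquad\text{for all $a$ and all } |\bar p|\le M.$$
*Its width depends on the material, $L$ and $M$.*

The first lower bound needs only a corner in one stress–strain curve.

**Assumption 2.** We have $m=1$, $P=2$ and $W_i(p)=\int_0^{|p|}f_i$, where each $f_i$ is odd with difference quotients in $[1,\kappa]$. At some $p_0>0$, the law $f_2$ has two distinct one-sided derivatives, and $f_1(p_0)\ne f_2(p_0)$. The load is $\bar p=p_0e_1$.

Assumption 2 implies Assumption 1. An example is a linear matrix, $f_1(t)=t$, with inclusions whose slope drops from $\kappa$ to $1$ at the yield strain $p_0$.

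**Theorem 2 (A yield point forces logarithmic depth).** *Under Assumption 2 there are $c,r>0$ such that*
$$c\,r^L\le e_L\le 3\sqrt\kappa\,p_0\,\rho^L\qquad\text{for all }L\ge1.$$
*Hence the least depth that achieves error $\varepsilon$ is $\Theta(\log(1/\varepsilon))$.*

**Theorem 3 (The optimal rate).** *Let $L\ge1$.*

*(a) Put $r=\rho/(1+2\rho)$. There are a material satisfying Assumption 1, with $m=1$ and $P=2$, and a unit load, such that $e_L\ge\rho\,r^{L+1}/15$.*

*(b) Let $0<r<\rho$. There are a material satisfying Assumption 1, with $m\le C(r,\rho)^{L+1}$, and a unit load, such that $e_L\ge\rho\sqrt{1-\rho^2}\,r^{L+1}/14$.*

*Consequently, if $E_L$ is the supremum of $e_L$ over all $m$, all materials satisfying Assumption 1 and all $|\bar p|\le1$, then $E_L^{1/L}\to\rho$.*

The worst-case depth is therefore $(1+o(1))\log(1/\varepsilon)/\log(1/\rho)$ as $\varepsilon\to0$. For large $\kappa$, the coefficient $1/\log(1/\rho)$ is asymptotic to $\sqrt\kappa/2$. As in black-box optimization, the extremal instances depend on $L$. For scalar problems with $\kappa=4$, the factor per layer lies between $1/5$ and $1/3$.

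### 3.2. The network architecture

Let $\Gamma=\nabla\Delta^{-1}\operatorname{div}$ be the orthogonal projection onto periodic gradients. For a strain $p$ and a stress $\sigma$, set
$$y=\sigma+\mu p,\qquad z=\sigma-\mu p.$$
Write $\delta$ for the difference between two such states. Expanding the squares gives
$$|\delta z|\le\rho\,|\delta y|\iff(\kappa+1)\langle\delta\sigma,\delta p\rangle\ge|\delta\sigma|^2+\kappa|\delta p|^2. \tag{3.1}$$

**Lemma 1.** *Under Assumption 1, the relation $\sigma=\nabla W_i(p)$ is equivalent to $z=Z(i,y)$, where $Z(i,\cdot)$ is $\rho$-Lipschitz and $Z(i,0)=0$. The solution of (2.1) satisfies*
$$y=(I-2\Gamma)Z(a,y)+2\mu\bar p. \tag{3.2}$$
*If $p'\in L^2$ and $\sigma'=\nabla W_a(p')$, then*
$$\|p'-\bar p-\nabla w_a\|\le C_\kappa\big(\|\Gamma\sigma'\|+\|p'-\bar p-\Gamma p'\|\big). \tag{3.3}$$

*Proof.* The map $p\mapsto\nabla W_i(p)+\mu p$ is a bijection. The right side of (3.1) holds by [13, Theorem 2.1.12], which proves the first claim. For any $(p',\sigma')$,
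$$y'-(I-2\Gamma)z'-2\mu\bar p=2\Gamma\sigma'+2\mu(p'-\bar p-\Gamma p').$$
The right side vanishes at the solution, giving (3.2). Since $I-2\Gamma$ is an isometry, (3.2) is the fixed-point equation of a $\rho$-contraction. Thus $\|y'-y\|$ is at most $(1-\rho)^{-1}$ times the norm of the displayed residual, and (3.3) follows. ∎

*Proof of Theorem 1.* At the solution,
$$\|p\|^2\le\langle\sigma,p\rangle,\qquad \|\sigma\|^2\le\kappa\langle\sigma,p\rangle,\qquad \langle\sigma,p\rangle=\langle\sigma,\bar p\rangle.$$
Hence $\|\sigma\|\le\kappa M$, $\|p\|\le\mu M$ and $\|z\|\le\rho\|y\|\le2\kappa\rho M$.

We first approximate $Z$. Let $0<\eta<1/4$. Extend $Z$ continuously to real values of its first argument, and cut it off outside $|y|\le1/\eta$. This gives a compactly supported continuous function $Z_c$ with $|Z_c|\le|y|$ and $|Z-Z_c|\le\eta|y|^2$ at the phase labels.

Mollify $Z_c$, discretize its Fourier integral, and replace each resulting cosine by a piecewise linear function with finitely many pieces. Each step can be done with error at most $\eta(1+|y|)$. The result is a ReLU network $\tilde Z$ with one hidden layer such that, at the phase labels,
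$$|\tilde Z|\le2(1+|y|),\qquad|\tilde Z-Z|\le7\eta(1+|y|^2).$$

Set $z_0=0$ and $z_{l+1}=\tilde Z(a,(I-2\Gamma)z_l+2\mu\bar p)$. Since $\Gamma$ is bounded on $L^4$, the first $L$ iterates are bounded in $L^4$, uniformly in $a$, $\bar p$ and $\eta$. Therefore
$$\|z_{l+1}-z\|\le\rho\|z_l-z\|+C\eta\qquad(l<L).$$
Since $\nabla w_a=-\mu^{-1}\Gamma z$, the field $\hat w=-\mu^{-1}\Delta^{-1}\operatorname{div}z_{L-1}$ has gradient error at most $2\mu M\rho^L+C'\eta$. Choose $\eta$ small.

It remains to obtain the form (2.3). Let $v_l$ collect the hidden activations at step $l$, together with the positive and negative parts of $-\mu^{-1}\Delta^{-1}\operatorname{div}z_{l-1}$. Then $v_0=0$ and $v_{l+1}=\operatorname{ReLU}(\mathcal B(a,\bar p,v_l))$, where $\mathcal B$ is a fixed affine map built from bounded multipliers. Starting from $g_0=g_0'=0$, put
$$g_{l+1}=g_l+\operatorname{ReLU}(\mathcal B(a,\bar p,g_l-g_l')),\qquad g'_{l+1}=g'_l+\operatorname{ReLU}(g_l-g_l').$$
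By induction, $g'_{l+1}=g_l$ and $g_l-g'_l=v_l$. The input channels receive zero increments, and $\Delta t$ is absorbed in the weights. The projection reads $\hat w$ linearly from $g_L-g_L'$. ∎

### 3.3. What $L$ layers cannot detect

A *laminate* consists of stages $j=1,\dots,J$, ordered from coarse to fine. Stage $j$ has a digit $d_j$, and the digits are independent and uniform on $\{0,\dots,q-1\}$. It also has a direction $i_j\in\{1,2\}$, meaning that its layers are normal to $e_{i_j}$. This direction is a function of the earlier digits and of a sign $s=\pm1$. The phase is a function of the digits alone.

Put $\Gamma_ip=(pe_i)\otimes e_i$ and
$$D_j=\mathbb E[\,\cdot\mid d_1,\dots,d_j]-\mathbb E[\,\cdot\mid d_1,\dots,d_{j-1}].$$
A *state* for the sign $s$ is a pair $(p,\sigma)$ of functions of the digits that obeys the law of the phase and satisfies
$$\Gamma_{i_j}D_jp=D_jp,\qquad\Gamma_{i_j}D_j\sigma=0\qquad(1\le j\le J). \tag{3.4}$$

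The laminate *hides its sign to depth $L$* if its stages can be given ranks in $\{0,\dots,L\}$ with two properties:

- The phase depends only on digits of rank $0$.
- For $l<L$, the direction of a stage of rank $l$ depends only on digits of rank at most $l+1$, and not on $s$.

**Proposition 1.** *Let Assumption 1 hold, and let a laminate hide its sign to depth $L$. Suppose it has states for both signs such that $\mathbb Ep=\bar p+s\,t\otimes e_1$ for some $t\in\mathbb R^m$, and such that $(\mathbb E\sigma)e_1$ does not depend on $s$. Then $e_L\ge|t|/(4\sqrt3)$.*

A rough symbol can react to a coarse frequency added to a very fine one, for instance through parity. Separation of scales is therefore not enough. Before proving the proposition, we state a lemma that removes this possibility. It is proved in the appendix.

**Lemma 2.** *Let $\hat K$ be a bounded function from $\mathbb Z^2$ to a finite-dimensional space, and let $i(1),\dots,i(N)\in\{1,2\}$. There is a sequence $(k_1^n,\dots,k_N^n)\in(\mathbb Z^2)^N$ with the following property. Let $\xi\in\mathbb Z^2$, and let $\nu\in\mathbb Z^N\setminus\{0\}$ have last nonzero entry $\nu_j$. Then the vectors $\xi+\sum_u\nu_uk_u^n$ tend to infinity, their directions tend to $\pm e_{i(j)}$, and their images under $\hat K$ converge to a limit depending only on $(\xi,j,\nu_j)$.*

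*Proof of Proposition 1.* Fix a network of depth $L$.

*Step 1: the microstructures.* Take two copies of the laminate, with separate stages and with signs $s$ and $-s$. Use the first for $0\le x_1<\frac12$ and the second for $\frac12\le x_1<1$. List the stages of one copy after those of the other.

Give each stage two angles $\theta_{j,1},\theta_{j,2}\in\mathbb R/\mathbb Z$, identified with $[0,1)$. Define recursively
$$\vartheta_j=\theta_{j,i_j},\qquad d_j=\lfloor q\vartheta_j\rfloor .$$
For either sign, the map $\theta\mapsto\vartheta$ does not involve $x$ and takes uniform measure to uniform measure.

Apply Lemma 2 to the tuple of all symbols of the network. Order the indices $(j,i)$ lexicographically, and assign the axis $i$ to $(j,i)$. Substituting $\theta_{j,i}=k^n_{j,i}\cdot x$ into the phase defines microstructures $a^n_s$.

*Step 2: profiles.* For a function $G(x,\theta)$, let $G^n(x)$ denote the same substitution. Call $G$ a step function if $G=\sum_Bg_B(x)1_B(\theta)$, where $B$ runs over a finite partition into boxes and $g_B\in L^2$.

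By Lemma 2 and the Riemann–Lebesgue lemma, every nonconstant character of $\theta$ tends weakly-$*$ to zero after substitution. Approximating $1_B$ from above and below by trigonometric polynomials gives $(1_B)^n\to|B|$ weakly-$*$ in $L^\infty$. Hence $\|G^n\|\to\|G\|$ for step functions.

Say that a sequence $h^n$ has *profile* $H(x,\theta)\in L^2$ if, for every $\eta>0$, some step function $G$ satisfies
$$\|H-G\|\le\eta,\qquad\limsup_n\|h^n-G^n\|\le\eta.$$
In that case $\|h^n\|\to\|H\|$ and $h^n\rightharpoonup\int H\,d\theta$.

Each operation in (2.2) is Lipschitz on $L^2$, uniformly in $n$. Its action on profiles can therefore be computed on a dense class.

- A pointwise map acts pointwise on the profile. For step functions this is exact, because the phase is itself a step function.
- The integral over $x'$ becomes an integral over $(x',\theta')$. For step functions it is a finite sum of terms $(1_B)^n\,T_{BB'}(1_{B'})^n$, where each $T_{BB'}$ is Hilbert–Schmidt. Compactness lets us replace $(1_{B'})^n$ by $|B'|$.
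- A multiplier acts on the Fourier series of $H$ through the limit symbol of Lemma 2. This is immediate for trigonometric polynomials.

Suppose that $H$ depends on $\theta$ only through $\vartheta$. Expand it orthogonally as
$$H=H_0(x)+\sum_j\sum_{\nu\in\mathbb Z\setminus0}e^{2\pi \mathrm i\nu\vartheta_j}H_{j\nu}(x,\vartheta_1,\dots,\vartheta_{j-1}).$$
As a function of $\theta$, the $(j,\nu)$ term is
$$\sum_{i=1}^2e^{2\pi \mathrm i\nu\theta_{j,i}}\,1_{\{i_j=i\}}H_{j\nu}.$$
The factor $1_{\{i_j=i\}}H_{j\nu}$ involves only $x$ and angles of earlier stages. So every Fourier mode of the $i$th summand has last nonzero entry $\nu$, at position $(j,i)$. By Lemma 2, $Kh^n$ has profile
$$KH_0+\sum_j\sum_{\nu\ne0}e^{2\pi \mathrm i\nu\vartheta_j}\,K_{j,i_j,\nu}H_{j\nu}, \tag{3.5}$$
where $K_{j,i,\nu}$ is the multiplier in $x$ with symbol $\lim_n\hat K(\xi+\nu k^n_{j,i})$.

*Step 3: one rank per layer.* We claim that, for $l\le L$, the profile of $h_l$ is a function of $x$ and the $\vartheta_j$ of rank at most $l$, and that this function is the same for both signs.

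This holds for $l=0$. Pointwise maps and the integral term introduce no new variables. Formula (3.5) introduces only the directions of stages of rank at most $l$. For $l<L$, these are functions of digits of rank at most $l+1$ and do not involve $s$. The claim follows by induction.

Since $\vartheta$ is uniform for both signs, the outputs on $a^n_+$ and $a^n_-$ have the same weak limit.

*Step 4: the true displacements.* On each half of the cell, take the given state for the sign used there. This defines step functions $p,\sigma$ of $(x,\theta)$ with $\sigma^n=\nabla W_{a^n_s}(p^n)$.

Let $\zeta(x_1)$ be the mean-zero triangle wave with slope $1$ on the left half and $-1$ on the right half. The $\theta$-average of $p$ is $\bar p+\nabla(st\zeta)$. The $\theta$-average of $\sigma$ is divergence-free, because the two tractions agree.

By the statement about directions in Lemma 2, formula (3.5) also holds for $K=\Gamma$, with $K_{j,i,\nu}=\Gamma_i$. In the expansions of $p$ and $\sigma$, the terms with a fixed $j$ add up to $D_jp$ and $D_j\sigma$. Thus (3.4) gives
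$$\|\Gamma\sigma^n\|\to0,\qquad\|p^n-\bar p-\Gamma p^n\|\to0.$$
By (3.3), $\nabla w_{a^n_s}\rightharpoonup\nabla(st\zeta)$, so $w_{a^n_s}\to st\zeta$ in $L^2$.

The common weak limit of the outputs is at distance at least $\|t\zeta\|=|t|/(4\sqrt3)$ from one of $\pm t\zeta$. Weak lower semicontinuity of the norm completes the proof. ∎

## 4. Material Examples

### 4.1. A composite with a yield point

*Proof of Theorem 2.* The upper bound follows from Theorem 1 and Poincaré's inequality. For the lower bound, we use states whose strains and stresses are all parallel to $e_1$.

At a stage of direction $2$, (3.4) requires a common strain, so the laws of the layers are averaged. At a stage of direction $1$, it requires a common stress, so their inverses are averaged. Both operations preserve the class of odd functions with difference quotients in $[1,\kappa]$.

Let $q$ be a large power of two and put $\tau=1/q$. Starting from $F_0^+=f_1$ and $F_0^-=f_2$, define
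$$G_l^\pm=(1-\tau)f_2+\tau F_l^\pm,$$
$$F^+_{l+1}=\tfrac12(G_l^++G_l^-),\qquad (F^-_{l+1})^{-1}=\tfrac12\big((G_l^+)^{-1}+(G_l^-)^{-1}\big).$$

These laws are realized by the following laminate. Put $b_{L+1}=s$. For $l=L,\dots,0$, append two stages:

- A *sign stage* of rank $l$, whose digit determines a uniform sign $b_l$. Its direction is $2$ if $b_{l+1}=+1$, and $1$ otherwise.
- A *dilution stage* of rank $0$ and direction $2$.

The phase is $1$ if $b_0=+1$ and all dilution digits are zero. Otherwise it is $2$. This laminate hides its sign to depth $L$. Applying the two averaging rules from coarse to fine gives, for every $\lambda$, a state with mean strain $\lambda e_1$ and mean stress $F^s_{L+1}(\lambda)e_1$.

We now follow the gap $g_l=|F_l^+(p_0)-F_l^-(p_0)|$. We have $g_0>0$ and $g_l\le\kappa p_0$. Let $\gamma>0$ be the size of the jump of $f_2'$ at $p_0$, and choose $u_0>0$ such that
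$$|f_2(p_0+u)+f_2(p_0-u)-2f_2(p_0)|\ge\gamma|u|/2\qquad(|u|\le u_0).$$
Fix $q$ so that $\tau\le1/4$, $\tau\kappa\le\gamma/8$ and $\tau\kappa p_0\le u_0$.

Let $u$ solve $G_l^+(p_0+u)=G_l^-(p_0-u)$. The common value is $F^-_{l+1}(p_0)$. The slope bounds give
$$\frac{\tau g_l}{2\kappa}\le|u|\le\frac{\tau g_l}2\le u_0.$$
Moreover,
$$\begin{aligned}2(F^-_{l+1}-F^+_{l+1})(p_0)={}&(1-\tau)\big[f_2(p_0+u)+f_2(p_0-u)-2f_2(p_0)\big]\\&+\tau\big[F_l^+(p_0+u)-F_l^+(p_0)+F_l^-(p_0-u)-F_l^-(p_0)\big].\end{aligned}$$
The two increments in the last bracket have opposite signs, so that bracket has modulus at most $\kappa|u|$. Hence $2g_{l+1}\ge\gamma|u|/4$, and
$$g_{l+1}\ge r\,g_l,\qquad r=\frac{\gamma\tau}{16\kappa}.$$

Finally, let $t$ solve $F^+_{L+1}(p_0+t)=F^-_{L+1}(p_0-t)$. Then
$$|t|\ge\frac{g_0\,r^{L+1}}{2\kappa}, \tag{4.1}$$
and Proposition 1 applies. ∎

### 4.2. Materials with nearly extremal rates

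For Theorem 3 we prescribe the states first and then find laws that fit them. Put
$$v=(1,1)/\sqrt2,\qquad v'=(-1,1)/\sqrt2.$$

**Lemma 3.** *Let finitely many pairs $y_i\in\mathbb R^m\otimes v'$, $z_i\in\mathbb R^m\otimes v$ satisfy $|z_i-z_j|\le\rho|y_i-y_j|$ and $|z_i|\le\rho|y_i|$. Put $p_i=(y_i-z_i)/(2\mu)$ and $\sigma_i=(y_i+z_i)/2$. Then some energy $W$ satisfying Assumption 1 has $\nabla W(p_i)=\sigma_i$ for all $i$.*

*Proof.* Add the pair $(0,0)$ to the data. By [18, Theorem 4], there is a $1$-strongly convex function with $\kappa$-Lipschitz gradient, taking values $c_i$ and gradients $\sigma_i$ at the points $p_i$, if and only if
$$c_i-c_j-\langle\sigma_j,\delta p\rangle\ge\frac{|\delta\sigma|^2+\kappa|\delta p|^2-2\langle\delta\sigma,\delta p\rangle}{2(\kappa-1)}$$
for all $i,j$. Here $\delta p=p_i-p_j$ and $\delta\sigma=\sigma_i-\sigma_j$.

Since $v\perp v'$, the product $\langle\sigma_i,p_j\rangle$ is symmetric in $i$ and $j$. With $c_i=\frac12\langle\sigma_i,p_i\rangle$, the left side therefore equals $\frac12\langle\delta\sigma,\delta p\rangle$. The condition reduces to (3.1). ∎

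*Proof of Theorem 3.* Both constructions rest on one observation. Since $v'-v=-\sqrt2e_1$ and $v'+v=\sqrt2e_2$, increments of the form
$$D_jz=X\otimes v,\qquad D_jy=\epsilon X\otimes v'$$
satisfy (3.4) with direction $1$ if $\epsilon=1$, and with direction $2$ if $\epsilon=-1$. Likewise, the means
$$\mathbb Ez=sX\otimes v,\qquad\mathbb Ey=2\mu\bar p+sX\otimes v'$$
meet the hypothesis of Proposition 1, with $|t|=|X|/(\sqrt2\mu)$.

Let $\bar p$ be a unit element of $\mathbb R^m\otimes v'$. We shall arrange that $|z|\le\rho\mu$ and $|y-2\mu\bar p|\le\mu$, which gives $|z|\le\rho|y|$. By Lemma 3, it then remains to check that $|\delta z|\le\rho|\delta y|$ for any two configurations of digits and sign that have the same phase.

*(a)* Use stages of ranks $l=L,\dots,0$, whose digits are signs $b_l$. Put $b_{L+1}=s$ and $b_{L+2}=1$. The stage of rank $l$ has $\epsilon=b_{l+1}$, and the phase is determined by $b_0$. This laminate hides its sign to depth $L$. With $\alpha=2\rho\mu/3$, set
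$$z=\alpha\sum_{l=0}^{L+1}r^lb_l\,v,\qquad y=2\mu\bar p+\alpha\sum_{l=0}^{L+1}r^lb_lb_{l+1}\,v'.$$
The size bounds hold because $r<1/3$.

Let two configurations first differ at index $l\ge1$. Their sums for $y$ then first differ at index $l-1$, so
$$|\delta z|\le\frac{2\alpha r^l}{1-r},\qquad|\delta y|\ge2\alpha r^{l-1}-\frac{2\alpha r^l}{1-r}.$$
The ratio is at most $r/(1-2r)=\rho$. Proposition 1, with $|t|=\sqrt2\,\rho\,r^{L+1}/3$, proves (a).

*(b)* Choose $q$ with $r^2\le(1-2/q)\rho^2$. For a digit $d$, let $V(d)\in\mathbb R^q$ be the corresponding basis vector minus $q^{-1}(1,\dots,1)$. Then $\mathbb EV=0$ and $|V|^2=1-1/q$. For $d\ne d'$,
$$|V(d)-V(d')|^2=2,\qquad|V(d)+V(d')|^2=2-4/q. \tag{4.2}$$

Put $B_{L+1}=\{\pm1\}$. For $l=L,\dots,0$, define
$$N_l=\lceil4q^2\ln|B_{l+1}|\rceil,\qquad B_l=\{0,\dots,q-1\}^{N_l}.$$
There is a code $\epsilon_l:B_{l+1}\to\{\pm1\}^{N_l}$ in which any two words differ in at least a fraction $(1-1/q)/2$ of their places. Indeed, by Hoeffding's inequality, a random code fails for a given pair with probability at most $e^{-N_l/(2q^2)}\le|B_{l+1}|^{-2}$.

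For $l=L,\dots,0$, use $N_l$ stages of rank $l$. Their digits form a word $b_l\in B_l$, and their directions are given by $\epsilon_l(b_{l+1})$, where $b_{L+1}=s$. The phase is $b_0$. This laminate also hides its sign to depth $L$.

Take $m=1+q\sum_lN_l$, which is at most $C(r,\rho)^{L+1}$, and put $\alpha=\rho\mu\sqrt{1-\rho^2}$. Set
$$z=\alpha\Big(\frac{r^{L+1}s}{\sqrt2}\oplus\bigoplus_{l,j}\frac{r^l}{\sqrt{N_l}}V(b_{l,j})\Big)\otimes v,$$
$$y=2\mu\bar p+\alpha\Big(\frac{r^{L+1}s}{\sqrt2}\oplus\bigoplus_{l,j}\frac{r^l}{\sqrt{N_l}}\,\epsilon_{l,j}(b_{l+1})V(b_{l,j})\Big)\otimes v'.$$
Then $|y-2\mu\bar p|=|z|\le\alpha/\sqrt{1-r^2}\le\rho\mu$.

Let two configurations first differ at index $l\ge1$. By (4.2), each summand contributes to $|\delta y|^2$ at least $1-2/q$ times its contribution to $|\delta z|^2$. Level $l-1$ contributes nothing to $|\delta z|^2$. Its code words differ, however, so it contributes at least $2(1-1/q)^2\alpha^2r^{2l-2}$ to $|\delta y|^2$.

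Since $|\delta z|^2\le2\alpha^2r^{2l}/(1-r^2)$, we obtain
$$|\delta y|^2\ge\Big(1-\frac2q\Big)\big(|\delta z|^2+2\alpha^2r^{2l-2}\big)\ge\Big(1-\frac2q\Big)\frac{|\delta z|^2}{r^2}\ge\frac{|\delta z|^2}{\rho^2}.$$
Proposition 1, with $|t|=\alpha r^{L+1}/(2\mu)$, proves (b). Together with Theorem 1, this gives $E_L^{1/L}\to\rho$. ∎

## 5. Application: Learning from Pixel Images

The microstructures in Proposition 1 depend on the network and can be extremely fine. We now fix the data distribution first and give a quantitative bound. At resolution $n$, put $\omega(x)=(n^{-1}+|x|)^{-2}$, where $|x|$ is the distance to $0$ in $\mathbb T$. Consider networks with $h_0=\Phi_0(x,a(x))$ and
$$h_{l+1}(x)=\Phi_{l+1}\Big(x,a(x),h_l(x),\int\omega(x-x')\,\Psi_l\big(x,x',a(x),a(x'),h_l(x),h_l(x')\big)\,dx'\Big). \tag{5.1}$$
Such a network has *gain* $S\ge1$ if all $\Phi_l,\Psi_l$ are $S$-Lipschitz in the features and have norm at most $S$ at zero features. Its width is unrestricted.

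The weight $\omega$ has the decay of the kernel of $\Gamma$. Local stencils and truncated Fourier layers have the form (5.1), with gain polynomial in their matrix norms and in their radius or number of modes.

**Theorem 4.** *Under Assumption 2 there are $c,r>0$ with the following property. For every $L\ge1$ and every sufficiently large power of two $n$, there is a distribution of two-phase $n\times n$ images such that*
$$\mathbb E\|h_L-w_a\|\ge c\,r^L$$
*for every network (5.1) of depth $L$ and gain $S\le n^{1/(9(L+1)^2)}$.*

*Proof.* Take $q$ and $t$ from Section 4.1. Let $R$ be the largest power of two with $2R^{2L+2}\le n$, and take $n$ so large that $q$ divides $R$. Put $\ell_l=\frac12R^{-2(L+1-l)}$. Then $\ell_0$ is a multiple of $1/n$.

*Step 1: the distribution.* An $l$-block is a square of side $\ell_l$ carrying a sign. A $0$-block is filled with phase $1$ if its sign is $+$, and with phase $2$ otherwise. An $(l+1)$-block is filled as follows.

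1. Cut it into $R$ strips, horizontal if its sign is $+$ and vertical otherwise.
2. Group the strips in consecutive pairs. Give each pair the signs $(+,-)$ or $(-,+)$ by an independent fair coin.
3. Cut each strip into $R$ squares, and each square into $R$ horizontal bands.
4. Tile every $q$th band with $l$-blocks carrying the sign of the strip. Fill the other bands with phase $2$.

Finally, choose $s$ uniformly and tile $\mathbb T$ with four $(L+1)$-blocks, of sign $s$ on the left and $-s$ on the right.

Let $Q_l(x)$ be the square of the $\ell_l$-grid that contains $x$. The positions of all blocks are deterministic, and $Q_l(x)$ is either an $l$-block or is filled with phase $2$. For $l\le L$, the sign of an $l$-block is uniform given all coarser signs. Thus the law of $a|_{Q_l(x)}$ depends neither on those signs nor on $s$.

*Step 2: the displacement.* Assign to each point the strain $p$ and stress $\sigma$ that the states of Section 4.1 give to its signs and bands. These fields obey the material law exactly.

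Each nonzero increment of $p$ has the form $\varphi(x_1)e_1$ on a square. Each nonzero increment of $\sigma$ has the form $\varphi(x_2)e_1$. In both cases $\varphi$ is bounded independently of $R$, and it has mean zero on each consecutive group of $2$ or $q$ among the $R$ layers.

On a square of side $\ell$, the primitive of $\varphi$ is therefore $O(\ell/R)$ and vanishes on two opposite sides. Cut it off within distance $\ell/R$ of the other two sides. Its gradient (for $p$) or rotated gradient (for $\sigma$) is bounded and equals the increment outside a fraction $2/R$ of the square.

Both residuals in (3.3) are thus $O(R^{-1/2})$. Since the primitives are $O(1/R)$, Poincaré's inequality gives
$$\|w_a-st\zeta\|\le C R^{-1/2} \tag{5.2}$$
for every realization. Here $C$ depends only on $L$ and the data of Assumption 2.

*Step 3: the network.* Put $\Lambda=C_0S^2\log n$, where $C_0$ is a large absolute constant. Since $\int\omega=O(\log n)$, each layer is $\Lambda$-Lipschitz on $L^1$, and $|h_l|\le\Lambda^{l+1}$.

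For $l\le L$ we construct $\tilde h_l(x)$, a function of $x$ and $a|_{Q_l(x)}$ that does not involve $s$, such that $|\tilde h_l|\le\Lambda^{l+1}$ and
$$\mathbb E\|h_l-\tilde h_l\|_{L^1}\le l\,\Lambda^{l+1}R^{-1/2}. \tag{5.3}$$
Set $\tilde h_0=h_0$. To define $\tilde h_{l+1}(x)$, apply (5.1) to $\tilde h_l$ with one change. For $x'\notin Q_{l+1}(x)$, average the integrand over the law of $a|_{Q_l(x')}$, keeping $a(x)$ and $\tilde h_l(x)$ fixed. The result has the required form and bound.

To estimate the change, condition on all signs of level greater than $l$ and on $a|_{Q_{l+1}(x)}$. The integral over the complement of $Q_{l+1}(x)$ is then a constant plus a sum of independent terms, one for each pair of strips $U$ in the other $(l+1)$-blocks. Our change replaces this integral by its conditional mean.

Let $D(x)$ be the distance from $x$ to $\partial Q_{l+1}(x)$. Each $U$ has width $2\ell_{l+1}/R$ and lies at distance at least $D(x)$ from $x$. Hence
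$$\int_U\omega(x-x')\,dx'\le\frac{8\ell_{l+1}}{R\,D(x)}.$$
These integrals sum to $O(\log n)$, and $|\Psi_l|\le3S\Lambda^{l+1}$. The conditional standard deviation is therefore at most an absolute constant times
$$S\Lambda^{l+1}\Big(\frac{\ell_{l+1}\log n}{R\,D(x)}\Big)^{1/2}.$$
The average of $(\ell_{l+1}/D(x))^{1/2}$ over $x$ is an absolute constant. After applying $\Phi_{l+1}$, the change costs at most $\Lambda^{l+2}R^{-1/2}$ in expected $L^1$ norm. This proves (5.3) by induction.

*Step 4: conclusion.* Since $R^{-1/2}=O(n^{-1/(4L+4)})$, the bound on $S$ makes the right side of (5.3) at $l=L$ tend to zero, uniformly over networks. By Step 1, the mean $\bar h=\mathbb E[\tilde h_L\mid s]$ is the same for both signs. Jensen's inequality and (5.2) give
$$\mathbb E\|h_L-w_a\|\ge\tfrac12\sum_{s=\pm1}\|\bar h-st\zeta\|_{L^1}-o(1)\ge\frac{|t|}8-o(1).$$
Now apply (4.1). ∎

## 6. Conclusion

We have shown that a resolution-independent neural operator must be deep in order to be uniformly accurate on nonlinear heterogeneous materials. A single yield point already forces $\log(1/\varepsilon)$ nonlocal layers, up to a constant, whatever the width. Over all materials of a given contrast, with the number of components unrestricted, the weight-tied architecture of [1] attains the best possible rate.

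Several questions remain. Theorem 3(b) uses a number of components that grows with $L$, and we have not determined the optimal rate for fixed $m$, particularly at large contrast. Theorem 2 uses the corner in the law and makes no claim about smooth laws. Damage and fracture violate Assumption 1 and need a different argument.

## Appendix A. Proof of Lemma 2

We use Gallai's theorem [19]. Let $F\subset\mathbb Z^2$ be a finite set containing $0$, and fix a number of colors. Then there is $M$ such that every coloring of $\{0,\dots,M\}^2$ contains a monochromatic set $k+\lambda F$, with $\lambda\in\{1,\dots,M\}$.

Fix $n$. Call a tuple $(k_1,\dots,k_N)$ *separated* if
$$|k_j\cdot e_{i(j)}|\ge n\Big(1+|k_j\cdot e_{3-i(j)}|+\sum_{u<j}|k_u|\Big)\qquad\text{for all }j.$$
Multiplication by a positive integer preserves this property.

**Claim.** For every $C$ there is a finite set $\mathcal K$ of separated tuples with the following property. For every $C$-coloring $\chi$ of $\mathbb Z^2$, some tuple in $\mathcal K$ satisfies
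$$\chi\Big(\sum_{u\le j}\nu_uk_u\Big)=\chi(\nu_jk_j)\qquad\text{whenever }j\le N,\ \ |\nu_u|\le n,\ \ \nu_j\ne0. \tag{A.1}$$

We use induction on $N$, starting from the empty tuple. Let $\mathcal K'$ be the set for $N-1$. Let $F_0$ consist of all sums $\sum_u\nu_uk_u'$ with $k'\in\mathcal K'$ and $|\nu_u|\le n$. Put
$$F=\{(n!/\nu)f:\ f\in F_0,\ 0<|\nu|\le n\}.$$
Take $M$ from Gallai's theorem for $F$ and $C^{2n}$ colors.

Let $\mathcal K$ consist of all tuples $(\lambda n!\,k',k_N)$ with $k'\in\mathcal K'$, $1\le\lambda\le M$ and $k_N\in Te_{i(N)}+\{0,\dots,M\}^2$. Choose the integer $T$ so large that all these tuples are separated.

Given $\chi$, color each point $k$ of the translated square by $(\chi(\nu k))_{0<|\nu|\le n}$. Choose a monochromatic set $k_N+\lambda F$. For $f\in F_0$ and $0<|\nu|\le n$,
$$\chi(\nu k_N+\lambda n!f)=\chi\big(\nu(k_N+\lambda(n!/\nu)f)\big)=\chi(\nu k_N).$$
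This is (A.1) for $j=N$, whichever $k'\in\mathcal K'$ is used. Now choose $k'$ by applying the induction hypothesis to the coloring $\chi(\lambda n!\,\cdot)$. This gives (A.1) for $j<N$ and proves the claim.

To prove the lemma, color $k$ by the list $(\hat K(\xi+k))_{|\xi|\le n}$, rounded to accuracy $1/n$. There are finitely many colors, because $\hat K$ is bounded. Let $k^n$ be a tuple supplied by the claim. Separation gives the statements about size and direction. For fixed $\xi$ and $\nu$, (A.1) gives
$$\hat K\Big(\xi+\sum_u\nu_uk^n_u\Big)-\hat K(\xi+\nu_jk^n_j)\to0.$$
Pass to a diagonal subsequence along which all $\hat K(\xi+\nu_jk_j^n)$ converge. ∎

## References

1. H. You, Q. Zhang, C. J. Ross, C.-H. Lee, Y. Yu, Learning deep implicit Fourier neural operators (IFNOs) with applications to heterogeneous material modeling, arXiv:2203.08205.
2. Z. Li et al., Fourier neural operator for parametric partial differential equations, ICLR (2021).
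3. S. Lanthaler, Z. Li, A. M. Stuart, Nonlocality and nonlinearity implies universality in operator learning, arXiv:2304.13221.
4. B. H. Nguyen, M. Schneider, Universal Fourier neural operators for micromechanics, arXiv:2507.12233.
5. T. Marwah et al., Deep equilibrium based neural operators for steady-state PDEs, arXiv:2312.00234.
6. C. Schwab, J. Westermann, J. Zech, Operator surrogates, arXiv:2610.18210.
7. A. Yu et al., Arbitrary-depth universal approximation theorems for operator neural networks, arXiv:2109.11354.
8. I. Safran, Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks, arXiv:2608.23877.
9. S. Lanthaler, A. M. Stuart, The parametric complexity of operator learning, arXiv:2306.15924.
10. D. J. Eyre, G. W. Milton, A fast numerical scheme for computing the response of composites using grid refinement, Eur. Phys. J. Appl. Phys. 6 (1999).
11. P. Giselsson, S. Boyd, Linear convergence and metric selection for Douglas–Rachford splitting and ADMM, IEEE Trans. Automat. Control 62 (2017).
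12. M. Schneider, D. Wicht, T. Böhlke, On polarization-based schemes for the FFT-based computational homogenization of inelastic materials, Comput. Mech. 64 (2019).
13. Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.
14. G. W. Milton, *The Theory of Composites*, Cambridge University Press, 2002.
15. D. N. Hoover, H. J. Keisler, Adapted probability distributions, Trans. Amer. Math. Soc. 286 (1984).
16. J. Bourgain, Some remarks on Banach spaces in which martingale difference sequences are unconditional, Ark. Mat. 21 (1983).
17. G. Allaire, M. Briane, Multiscale convergence and reiterated homogenisation, Proc. Roy. Soc. Edinburgh Sect. A 126 (1996).
18. A. B. Taylor, J. M. Hendrickx, F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, Math. Program. 161 (2017).
19. R. L. Graham, B. L. Rothschild, J. H. Spencer, *Ramsey Theory*, 2nd ed., Wiley, 1990.
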